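# Exact Worst-Case Transmission Intervals for Stochastic Safety of Nonlinear Networked Control Systems with State-dependent Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving machinery shadows the wireless links of a factory, so packet losses are driven by a hidden Markov chain. Hu, Wang, Orlik, Koike-Akino and Guo stated a sufficient maximum allowable transmission interval (MATI) for input-to-state stable (ISS) loops over such channels. This paper shows that their hypotheses admit no positive MATI, and replaces their bound by exact thresholds for finite, irreducible, aperiodic chains. For exponentially ISS loops with a given gain and forgetting rate, the almost sure threshold over a dropout channel is found in closed form. Under periodic transmission, the threshold for each moment of order $q\ge1$ is the root of a spectral radius equation. For loops obeying an exponential $\mathcal L_q$ dissipation inequality, the almost sure and $q$th moment thresholds coincide and are given by a Riccati-type recursion, which is solved in closed form on monotone dropout channels. Exactness refers to the class of all systems with the given constants: all are stable below the threshold, and an unstable one is constructed above it. For the first class, average-cost co-design reduces to a linear program, assuming acknowledgments, periodic transmission, an irreducible decision process and strict feasibility.

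**Index Terms.** Networked control system, shadow fading, stochastic safety, maximum allowable transmission interval, co-design.

## I. Introduction

### A. Background and Motivation

A robot arm controlled over a radio link may share the floor with a forklift that obstructs the link from time to time. Losses then come in bursts, and their statistics depend on how the forklift is driven. Hu et al. [1] modeled the vehicle by a Markov decision process (MDP) and let the loss probability depend on its state and on the transmission power. Their main result [1, Theorem III.4] is a bound on the transmission interval, meant to guarantee stability in expectation. It serves as the constraint in their co-design of motion and power policies.

A constraint that is too strict wastes power, and one that is too loose is unsafe. This paper determines where the boundary lies.

### B. Related Work

For deterministic networks, Nešić and Teel [3] obtained a MATI by a small-gain argument. Carnevale, Teel and Nešić [4] enlarged it with a Lyapunov function weighted by the solution of a Riccati equation. Sufficient conditions for nonlinear loops with random intervals or losses appear in [5]–[8]. The closest successor of [1] is the work of Hu and Tamba [2], who treat state-dependent data rates by inserting a matrix norm into the formula of [4]. Necessary and sufficient conditions are known for individual linear systems [9], [10]. The condition in [10], for remote estimation, involves the spectral radius that appears below. We know of no earlier matching converse for the nonlinear classes studied here.

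Several of our tools are borrowed. The Riccati weight comes from [4], and the fading-memory form of ISS is in the spirit of Grüne [11]. Balancing time spent growing against time spent decaying is familiar from work on denial of service and packet loss [12], [13]. Turning a worst-case input into a destabilizing system is the classical route to necessity of small-gain conditions [14]. Passing from positive mean payoff to almost sure growth by staking a small fraction goes back to Kelly [15].

### C. Contribution

First, Proposition III.5 gives one system that meets the hypotheses of [1, Theorem III.4] and fails its conclusion for every transmission period. An improvement of that theorem must therefore use more information about the loop.

Second, Theorem III.6 treats exponentially ISS loops, the class of [1, Theorem III.6], using their forgetting rate as the additional information. It gives the exact almost sure MATI for dropout channels and, under periodic transmission, the exact MATI for every moment of order $q\ge1$.

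Third, Theorem III.8 gives the exact MATI under an exponential dissipation inequality of any order $q\ge1$. The case $q=2$ is the type of hypothesis used in [2] and [4]. On monotone dropout channels, the thresholds for $q=1$ and $q=2$ are the formulas of [1] and [2] with the norm replaced by a spectral radius. They are positive even where both earlier bounds are vacuous. On other channels this substitution can be unsafe.

Fourth, Theorem IV.2 uses the exact almost sure condition to reduce an average-cost co-design problem with acknowledgments to a linear program.

The model is in Section II, the thresholds in Section III, the co-design in Section IV and examples in Section V. Section VI concludes, and the Appendix contains the proofs.

**Notations.** The vector norm $|\cdot|$ and the matrix norm $\|\cdot\|$ are infinity norms, $\rho$ is the spectral radius, $\mathbf 1$ is the all-ones column, and $r_+=\max\{r,0\}$. The letter $C$ denotes deterministic constants that may change from line to line. Numbered statements of [1] and [2] refer to the arXiv versions.

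## II. System Model

### A. The $\mathcal G$ System Model

The closed-loop state $x$ and the network-induced error $e$ obey

$$
\begin{aligned}
&\dot x=f(t,x,e,w),\quad \dot e=g(t,x,e,w), && t\in(t_k,t_{k+1}),\\
&e(t_k^+)=J(\lambda_k,e(t_k)), && k\ge1 .
\end{aligned}\tag{1}
$$

The maps $f,g$ are continuous and locally Lipschitz in $(x,e)$. The disturbance is deterministic, with $|w|\le M_w$. The random variable $\lambda_k$ is the outcome of the $k$th transmission.

In [1], system (1) arises from a plant $\dot x_p=f_p(t,x_p,\hat u,w)$, $y=g_p(t,x_p)$ and a controller $\dot x_c=f_c(t,x_c,\hat y)$, $u=g_c(t,x_c)$. The signals $\hat y,\hat u$ hold the last received values, $e=(y-\hat y,u-\hat u)$, and $J(\lambda,e)=\lambda e$. As in [1], the assumptions below are placed directly on $f$ and $g$.

A *$T$-schedule* is a deterministic sequence $0=t_0<t_1<\cdots$ tending to infinity with $T_k:=t_{k+1}-t_k\le T$. It is *periodic* if $t_k=kT$.

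### B. The $\mathcal M$ System Model

The vehicle is an MDP with finite state set $\mathcal S$, finite action set and kernel $P(s'|s,a)$. It moves once per transmission. Except in Section IV, a stationary policy is fixed, and the resulting chain $s_k$ is assumed irreducible and aperiodic. Its row-stochastic transition matrix is $P$ and its stationary row vector is $\mu$.

### C. State Dependent Channel Model

**Definition II.1.** In a *state-dependent channel*, the outcomes $\lambda_k$ lie in a finite set $\Lambda\subset[0,\infty)$. Given the chain, they are independent, and the law of $\lambda_k$ depends only on $s_k$. The channel is a *state-dependent dropout channel* (SDDC) if $\Lambda=\{0,1\}$ and $\theta_i:=\Pr\{\lambda_k=1\mid s_k=i\}\in(0,1)$ for all $i$. Here $1$ is a loss and $0$ a success.

The channel of [1] is the SDDC with $\theta_i=\sum_p\Pr\{p|i\}\,\theta(i,p)$, where $\theta(i,p)\in(0,1)$ is the outage probability at power level $p$. Larger sets $\Lambda$ describe random data rates, as in [2]. Put

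$$
Q_q=P\,\mathrm{diag}\big(\mathbb E[\lambda_k^q\mid s_k=i]\big).
$$

For an SDDC this equals $Q:=P\Theta$, where $\Theta=\mathrm{diag}(\theta_i)$.

We start the chain from $\mu$. Any other initial law gives a path measure at most $1/\min_i\mu_i$ times the stationary one. Almost sure statements and upper bounds on moments therefore carry over.

**Definition II.2 (Stochastic Safety).** System (1) has property

- $\mathbf E_q$ if there are $C,\eta>0$ with $\mathbb E|x(t)|^q\le C\big(\mathrm e^{-\eta t}|(x_0,e_0)|^q+M_w^q\big)$ for all $t$, initial states and disturbances;
- $\mathbf P$ if, for $w=0$ and each initial state, $\limsup_{t\to\infty}t^{-1}\ln|x(t)|<0$ almost surely.

These are exponential versions of the notions E1, E2 and P1 of [1]. The bound in their notion P2 follows from $\mathbf E_q$ by Markov's inequality.

## III. Stochastic Safety

Differential inequalities are understood along solutions, for almost all times.

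**Assumption III.1.** There are a locally Lipschitz $W$, a continuous $H\ge0$ and constants $\underline w,\overline w,L,L_3>0$ such that

$$
\underline w|e|\le W(e)\le\overline w|e|,\qquad W(J(\lambda,e))\le\lambda W(e),\qquad \dot W\le LW+H(x)+L_3|w| .
$$

For dropouts and $H=L_2|x|$ this is [1, Assumption III.2]. It is paired with one of two assumptions on $\dot x=f(t,x,e,w)$, in which $e$ and $w$ are arbitrary inputs.

**Assumption III.2.** $H=L_2|x|$ with $L_2>0$, and there are $\alpha,\gamma,K>0$ such that

$$
H(x(t))\le K\mathrm e^{-\alpha t}|x_0|+\gamma\sup_{0\le s\le t}\mathrm e^{-\alpha(t-s)}W(e(s))+KM_w .
$$

**Assumption III.3.** For a given $q\in[1,\infty)$ there are a locally Lipschitz $V$ and $\gamma,K,c_1,c_2,c_3>0$ such that

$$
c_1|x|^q\le V(x)\le c_2|x|^q,\qquad \dot V\le-c_3|x|^q-H^q+\gamma^qW^q+K|w|^q .
$$

The hypothesis of [1] is instead the ISS estimate

$$
|x(t)|\le\beta(|x(s)|,t-s)+\overline\gamma_1\sup_{[s,t]}|e|+\gamma_2(M_w),\qquad s\le t,\tag{2}
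$$

with $\beta\in\mathcal{KL}$ concave in its first argument. It is called Exp-ISS when $\beta(r,t)=K_1\mathrm e^{-K_2t}r$ and $\gamma_2$ is linear. Assumption III.2 covers every Exp-ISS loop, with a gain as close as desired to $\gamma_0:=L_2\overline\gamma_1/\underline w$.

**Lemma III.4.** Suppose that (2) holds in the Exp-ISS form. Let $0<\alpha<K_2$ and $h>0$ satisfy $\vartheta:=K_1\mathrm e^{-(K_2-\alpha)h}<1$. Then Assumption III.2 holds with $\gamma=\gamma_0\mathrm e^{\alpha h}/(1-\vartheta)$.

For $\underline w=\overline w=1$, Theorem III.4 of [1] asserts that (2) and Assumption III.1, with $H=L_2|x|$ and $w=0$, give $\mathbb E|x(t)|\to0$ whenever

$$
T_k\le\frac1L\ln\frac{\gamma_0+L}{\gamma_0+Lm}.\tag{3}
$$

Here $m$ is the norm of a matrix with the same spectral radius as $Q$. With one power level, $m=\|P^\top\Theta\|$. Theorem III.6 of [1] asserts almost sure convergence under Exp-ISS and the same bound. Both assertions fail.

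**Proposition III.5.** There is a plant–controller pair of the form in Section II-A, periodic in time and globally Lipschitz in its other arguments, with the following properties.

1. It satisfies (2) and Assumption III.1 with $W=|e|$, $H=2|x|$ and $L=\overline\gamma_1=3$.
2. For every SDDC and every period $T>0$, there are arbitrarily small $x_0$ such that, with $e_0=0$ and $w=0$, we have $\mathbb E|x(t)|\not\to0$ and almost surely $x(t)\not\to0$.

For each SDDC and period there is also an Exp-ISS pair with the same constants that diverges exponentially almost surely.

The proof in [1] bounds $\sup_t\mathbb E|e(t)|$, whereas (2) calls for a bound on $\mathbb E\sup_t|e(t)|$. Arbitrarily long bursts occur, so it matters how fast the loop forgets them. To quantify this, put

$$
\Gamma=\alpha+L+\gamma,\qquad \ell=\frac1{L+\alpha}\ln\Big(1+\frac{L+\alpha}{\gamma}\Big).
$$

Let $S(j)=\mu Q^j\mathbf 1$ be the probability of $j$ consecutive losses, and interpolate $S$ linearly between integers. It decreases strictly from $1$ to $0$. Define

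$$
\boxed{\ \tau_{\mathrm P}=\frac{\ell}{S^{-1}(\alpha/\Gamma)}\ }\tag{4}
$$

For the moments, let $N_k$ be the number of consecutive losses ending at transmission $k$, with $N_0=0$. Put

$$
\bar n=\lceil\ell/T\rceil,\qquad \xi(j)=\min\{1,(j+1-\ell/T)_+\}.
$$

Let $\hat P$ be the transition matrix of the finite chain $(s_k,\min\{N_k,\bar n\})$. Let $D$ be diagonal, with entry $\exp(qT(\Gamma\xi(j)-\alpha))$ at the state $(i,j)$, and set $r_q(T)=\rho(\hat PD)$.

**Theorem III.6.** Fix an SDDC, constants $L,\gamma,\alpha>0$ and $q\ge1$. Consider the class of systems (1) satisfying Assumptions III.1 and III.2 with these constants.

1. For $w=0$, every system in the class and every $T$-schedule satisfy
$$\limsup_{t\to\infty}t^{-1}\ln|x(t)|\le\Gamma S(\ell/T)-\alpha\quad\text{almost surely.}$$
In particular, $\mathbf P$ holds if $T<\tau_{\mathrm P}$.
2. The equation $r_q(T)=1$ has exactly one positive root $\tau_{\mathrm E,q}$, and $\tau_{\mathrm E,q}\le\tau_{\mathrm P}$. Every system in the class has $\mathbf E_q$ for each period $T<\tau_{\mathrm E,q}$. It has $\mathbf E_q$ for every $T$-schedule if
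$$\|Q\|^{\ell/(2T)-1}<\frac{\mathrm e^{q\alpha\ell/2}-1}{\mathrm e^{q\Gamma\ell/2}-1}.\tag{5}$$
3. Both thresholds are exact. For every $\kappa>0$ the class contains the system
$$\dot x=-\alpha x+\kappa(\gamma|e|-x)_+,\qquad \dot e=Le+x,\qquad e(t_k^+)=\lambda_ke(t_k),\tag{6}$$
with scalar $x$ and $e$. Take a period $T$, $x_0>0$, $e_0=0$ and $\kappa$ large enough. If $T>\tau_{\mathrm P}$, then $x(t)$ diverges exponentially almost surely. If $T>\tau_{\mathrm E,q}$, then $\mathbb E|x(t)|^q$ diverges exponentially.

The proof shows what (4) means: the last received packet may be older than $\ell$ for at most a fraction $\alpha/\Gamma$ of the time. In terms of the constants of [1], the true MATI obeys a logarithmic law.

**Corollary III.7.** Fix an SDDC, $L$, $\gamma_0$ and $K_1\ge1$. Let $\tau(K_2)$ be the supremum of those $T$ for which all Exp-ISS systems satisfying Assumption III.1, with $H=L_2|x|$ and these constants, have $\mathbf P$ for all $T$-schedules. Then $\tau(K_2)>0$, and

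$$
\tau(K_2)\sim\frac1L\ln\Big(1+\frac L{\gamma_0}\Big)\frac{\ln(1/\rho(Q))}{\ln(1/K_2)}\qquad\text{as }K_2\to0 .
$$

Under Assumption III.3 the threshold does not depend on a decay rate. For $\phi\ge0$ put

$$
R(\phi)=\sup_{h\ge0}\{\gamma^q+q\phi(L+h)-h^q\}.\tag{7}
$$

For $q>1$ this is $\gamma^q+qL\phi+(q-1)\phi^{q/(q-1)}$. For $q=1$ it is $\gamma+L\phi$ on $[0,1]$ and $\infty$ beyond. Let $F_T(\phi)$ be the solution at time $T$ of $\dot\phi=R(\phi)$ started at $\phi$. Set $F_T(\phi)=\infty$ if the solution has blown up ($q>1$) or has exceeded $1$ ($q=1$), and set $F_T(\infty)=\infty$.

A *word* is a finite, possibly empty, string $\omega$ of outcomes that has positive probability. Write $\Pr(\lambda|\omega)$ for the conditional law of the next outcome. With the convention $0\cdot\infty=0$, define

$$
\psi_0(\omega)=0,\qquad \psi_{n+1}(\omega)=\sum_\lambda\Pr(\lambda|\omega)\,\lambda^q\,F_T\big(\psi_n(\omega\lambda)\big).\tag{8}
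$$

Call $T>0$ *admissible* if $F_T(\psi_n(\omega))<\infty$ for all $n$ and $\omega$. Any interval shorter than an admissible one is admissible. Let $\tau_q$ be the supremum of the admissible $T$, or $0$ if there are none.

**Theorem III.8.** Fix a state-dependent channel, $q\in[1,\infty)$ and $L,\gamma>0$. Consider the class of systems (1) satisfying Assumptions III.1 and III.3 with these constants.

1. If $T<\tau_q$, every system in the class has $\mathbf E_q$ and $\mathbf P$ for every $T$-schedule.
2. If $T>\tau_q$, the class contains a system that diverges exponentially almost surely under period $T$, with $w=0$, $e_0=0$ and suitable arbitrarily small $x_0$. This system is periodic in time and globally Lipschitz in $(x,e)$, with $W=|e|$, $H=|x|$ and $J(\lambda,e)=\lambda e$.

To evaluate $\tau_q$, define the nonincreasing function

$$
\mathcal T_q(m)=\sup_{\phi>0}\int_{m\phi}^{\phi}\frac{ds}{R(s)}\quad(0\le m<1),\qquad \mathcal T_q(m)=0\quad(m\ge1).
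$$

For $0<m<1$ the maximizer is $\phi=1$ when $q=1$, and $\phi=\gamma/\sqrt m$ when $q=2$. Hence

$$
\mathcal T_1(m)=\frac1L\ln\frac{\gamma+L}{\gamma+Lm},\qquad
\mathcal T_2(m)=\int_{\sqrt m}^{1/\sqrt m}\frac{ds}{\gamma(1+s^2)+2Ls}.
$$

The first is the expression in (3), and the second is the formula of [4] used in [2].

Call an SDDC *monotone* if its states can be ordered so that $\theta_i$ is nondecreasing and all $2\times2$ minors of $P$ are nonnegative. This includes independent states and all two-state chains with $P_{11}+P_{22}\ge1$.

**Proposition III.9.** Let $\bar m=\sup_\omega\sum_\lambda\Pr(\lambda|\omega)\lambda^q$.

1. $\mathcal T_q(\|Q_q\|)\le\mathcal T_q(\bar m)\le\tau_q\le\mathcal T_q(\rho(Q_q))$.
2. For a monotone SDDC, $\tau_q=\mathcal T_q(\rho(Q))$.
3. For any SDDC, let $\tau_q^{(n)}$ be the threshold obtained when each probability in (8) is conditioned only on the last $n$ letters. This makes the recursion finite-dimensional. Then $\tau_q^{(n)}\to\tau_q$ geometrically in $n$.

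**Remark III.10.** Exponential decay is not needed for convergence. Suppose that in Assumption III.3 the function $V$ is only positive definite and radially unbounded, and $c_3|x|^q$ is replaced by a continuous positive definite $\varrho(x)$. Then $T<\tau_q$ and $w=0$ still give $x(t)\to0$ almost surely.

## IV. Safety and Efficiency: A Linear Program

Fix a period $T$, the constants $L,\gamma,\alpha$, and a finite set of power levels. A *policy* now chooses the action $a_k$ and the power $p_k$, possibly at random, from the history of the MDP and the acknowledged outcomes. Given that history and choice, the packet is lost with probability $\theta(s_k,p_k)\in(0,1)$, independently of the next move.

Call a policy *safe* if every system satisfying Assumptions III.1 and III.2 with these constants has $\mathbf P$. For a joint stage cost $c$, the cost of a policy is $\limsup_k k^{-1}\mathbb E\sum_{i=1}^kc(s_i,a_i,p_i)$. We use the average cost, as [2] does, because under the discounted cost of [1] a policy could postpone an asymptotic requirement at almost no charge.

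**Problem IV.1.** Over probability vectors $X(s,j,a,p)$ with $0\le j\le\bar n$, minimize $\sum X(s,j,a,p)\,c(s,a,p)$ subject to

$$
\sum_{a,p}X(s',j',a,p)=\sum_{s,j,a,p}X(s,j,a,p)P(s'|s,a)\Big[(1-\theta(s,p))1_{\{j'=0\}}+\theta(s,p)1_{\{j'=\min(j+1,\bar n)\}}\Big]
$$

for all $(s',j')$, and

$$
\sum_{s,j,a,p} X(s,j,a,p)\,\xi(j)\le\alpha/\Gamma.\tag{9}
$$

Denote the optimal value by $c^*$, with $c^*=\infty$ if the problem is infeasible.

The occupation-measure formulation is standard [18]. What Theorem III.6 adds is that safety is the single linear constraint (9).

**Theorem IV.2.** Suppose that every stationary motion policy makes the MDP irreducible. Then no safe policy costs less than $c^*$. If some feasible point satisfies (9) strictly, then $c^*$ is the infimum of the cost over all safe policies. It is approached by stationary policies that depend only on $(s_k,\min\{N_{k-1},\bar n\})$.

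## V. Numerical Results

Take $L=\gamma=\gamma_0=\alpha=1$ and the outage probabilities of [1]: $\theta=(0.1,0.4)$ at high power and $\theta=(0.4,0.9)$ at low power. One power level is used at a time. For dropouts, the expression in [2, Theorem 4.3] is $\mathcal T_2\big(\Pr(1|0)+\Pr(1|1)\big)$. All three channels below are monotone.

| Rows of $P$ | Power | Formula of [1] | $\tau_1$ | Formula of [2] | $\tau_2$ | $\tau_{\mathrm P}$ |
|---|---|---|---|---|---|---|
| $(.9,.1),(.5,.5)$ | high | 0.44 | 0.50 | 0.27 | 0.37 | 0.70 |
| $(.9,.1),(.5,.5)$ | low | 0.10 | 0.26 | 0.01 | 0.15 | 0.34 |
| $(.8,.2),(.8,.2)$ | low | vacuous | 0.29 | vacuous | 0.17 | 0.33 |

The columns $\tau_1,\tau_2$ refer to Assumption III.3, and $\tau_{\mathrm P}$ refers to Assumption III.2.

Monotonicity cannot be dropped from Proposition III.9(2). Let $P$ have rows $(.1,.9),(.9,.1)$ and let $\theta=(0.02,0.98)$. Then $\rho(Q)<0.185$, so $\mathcal T_1(\rho(Q))>0.52$. However, $F_T(\phi)=\mathrm e^T(1+\phi)-1$ while this is at most $1$, and $\psi_1(\emptyset)=(\mathrm e^T-1)/2$. Admissibility thus requires $\mathrm e^T(1+\mathrm e^T)\le4$, which gives $\tau_1<0.45$.

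## VI. Conclusion

An ISS gain alone certifies no transmission interval over a state-dependent dropout channel. With a forgetting rate or a dissipation inequality, the largest interval that can be certified is given by Theorem III.6 or Theorem III.8.

These thresholds are worst-case values over all systems (1) with the given constants. A particular plant, or a subclass with further structure such as that imposed by zero-order holds, may tolerate more. The behavior exactly at a threshold is not decided here. Under Assumption III.2, the exact moment threshold for nonperiodic schedules also remains open, since (5) is only sufficient.

## Appendix

### Proof of Lemma III.4

Write $H(t)=H(x(t))$ and $W_\alpha(t)=\sup_{s\le t}\mathrm e^{-\alpha(t-s)}W(e(s))$. For $t\ge h$, estimate (2) on $[t-h,t]$ gives

$$
H(t)\le\vartheta\mathrm e^{-\alpha h}H(t-h)+\gamma_0\mathrm e^{\alpha h}W_\alpha(t)+CM_w .
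$$

For $t<h$ the same bound holds with first term $K_1\mathrm e^{-\alpha t}H(0)$. Iterate, use $\mathrm e^{-\alpha h}W_\alpha(t-h)\le W_\alpha(t)$, and sum the geometric series in $\vartheta$. ∎

### Proof of Proposition III.5

Let $d(t)=(\cos t,\sin t)^\top$ and $d_\perp(t)=(-\sin t,\cos t)^\top$. With scalar states, take $y=x_pd(t)$, $u=x_cd(t)$ and

$$
\dot x_p=-\frac{x_p|x_p|}{1+|x_p|}+\big(2|d_\perp^\top\hat u|-|x_p|\big)_+,\qquad
\dot x_c=-\frac{x_c|x_c|}{1+|x_c|}+\big(2|d_\perp^\top\hat y|-|x_c|\big)_+ .
$$

*The hypotheses.* Since $d_\perp^\top u=0$, we have $2|d_\perp^\top\hat u|\le3|e|$, and likewise for $\hat y$. A state whose modulus exceeds $3|e|$ therefore feels only the damping term. Hence (2) holds with $\overline\gamma_1=3$, where $\beta$ is the flow of $\dot r=b(r):=-r^2/(1+r)$.

This flow is of class $\mathcal{KL}$. It is concave in $r$, because $b'$ is decreasing and $\partial_r\beta=\exp\int_0^tb'(\beta)\,ds$. Also $|\dot e|\le|\dot x|+|x|\le3|e|+2|x|$, which gives Assumption III.1.

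*Nonconvergence.* Start from $x_p=x_c>0$ and $e=0$. By symmetry, $x_p=x_c=r(t)>0$ for all $t$. If $s$ is the time of the last success, then $|d_\perp^\top\hat u|=r(s)|\sin(t-s)|$. With $I(t)=\big(2r(s)|\sin(t-s)|/r(t)-1\big)_+$ we get

$$
I-r\le\tfrac{d}{dt}\ln r\le I .
$$

Suppose that a success at time $s$ is followed by $\lceil\pi/T\rceil$ losses. We claim that $\int_s^{s+\pi}I\ge\ln1.2$. If $r$ exceeds $1.2\,r(s)$ on $[s,s+\pi]$, this follows from the upper bound above. Otherwise $I\ge\sqrt3/1.2-1>0.4$ on the middle third of the interval, which also suffices.

Let $n(t)$ count the occurrences of this pattern completed by time $t$. By the ergodic theorem, $n(t)/t$ tends to a constant $\nu>0$ almost surely and in mean. Moreover,

$$
\ln r(t)\ge\ln r(0)-\int_0^tr+n(t)\ln1.2 .
$$

If $r(t)\to0$, the right side tends to $+\infty$, a contradiction. Taking expectations and using $\ln\mathbb Er\ge\mathbb E\ln r$ excludes $\mathbb Er(t)\to0$ in the same way.

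Finally, replace the damping terms by $-\alpha x_p$ and $-\alpha x_c$, with $0<\alpha<\min\{1,\nu\ln1.2\}$. The system is then Exp-ISS with the same constants, and $\ln r(t)\ge\ln r(0)-\alpha t+n(t)\ln1.2$. ∎

### Proof of Theorem III.6

Let $A(t)$ be the time since the last success, or $t$ if there has been none. Put

$$
G(s,t)=\exp\int_s^t\big(\Gamma\,1_{\{A(r)>\ell\}}-\alpha\big)\,dr .
$$

In this proof, primes denote quantities formed with a gain $\gamma'>\gamma$ in place of $\gamma$. The following lemma holds for every schedule and every sequence of outcomes.

**Lemma A.1.**

(a) For each system in the class and each $\gamma'>\gamma$,

$$
|x(t)|\le C\,G'(0,t)\big(|(x_0,e_0)|+M_w\big)+CM_w\int_0^tG'(s,t)\,ds .
$$

(b) System (6) belongs to the class. From $x_0>0$, $e_0=0$ it satisfies $x(t)\ge\mathrm e^{-\epsilon_\kappa t}G(0,t)x_0$, where $\epsilon_\kappa\to0$ as $\kappa\to\infty$.

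*Proof.* (a) We may assume $M_w>0$ and pass to the limit afterwards. Let $\iota(t)=1$ if $A(t)>\ell'$ or $t\le\ell'$, and $\iota(t)=0$ otherwise. For a large constant $C_0$ define

$$
\begin{aligned}
\dot Z&=(\Gamma'\iota-\alpha)Z+\alpha C_0M_w, & Z(0)&=C_0(|(x_0,e_0)|+M_w),\\
\dot{\overline W}&=L\overline W+Z, & \overline W(0)&=W(e_0),
\end{aligned}
$$

with $\overline W$ reset to zero at each success. Then $\mathrm e^{\alpha t}Z(t)$ is nondecreasing, and $Z(t)\ge C_0(\mathrm e^{-\alpha t}|x_0|+M_w)$.

We first show that $\gamma'\overline W\le Z$. If $\iota(t)=0$, a success occurred $A(t)\le\ell'$ time units ago, so

$$
\overline W(t)=\int_0^{A(t)}\mathrm e^{Ls}Z(t-s)\,ds\le Z(t)\int_0^{\ell'}\mathrm e^{(L+\alpha)s}ds=Z(t)/\gamma' .
$$

On an interval where $\iota=1$, the difference $Z-\gamma'\overline W$ starts nonnegative, provided $C_0\ge\gamma'\overline w$. It can only jump upward, and its derivative is at least $L(Z-\gamma'\overline W)$. So it stays nonnegative.

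Now suppose that $H+L_3M_w\le Z$ on $[0,t)$. By comparison, $W\le\overline W\le Z/\gamma'$ on $[0,t]$. For $C_0$ large, Assumption III.2 then gives

$$
H(x(t))+L_3M_w\le\Big(\frac{K+L_3}{C_0}+\frac\gamma{\gamma'}\Big)Z(t)<Z(t).
$$

By continuity, $H+L_3M_w$ never reaches $Z$, and the solution exists for all time. Variation of constants for $Z$ gives (a), since the convention $\iota=1$ on $[0,\ell']$ costs at most a factor $\mathrm e^{\Gamma'\ell'}$.

(b) Take $W=|e|$ and $H=|x|$. Assumption III.1 is immediate. Whenever $|x|>\gamma|e|$, we have $\frac d{dt}|x|\le-\alpha|x|$. This gives Assumption III.2 with $K=1$.

The ratio $r=\gamma e/x$ is zero after a success and obeys

$$
\dot r=(L+\alpha)r+\gamma-\kappa r(r-1)_+ .
$$

It reaches $1$ at age $\ell$, and until then $\dot x=-\alpha x$. Afterwards it stays in $[1,\bar r]$, where $\bar r=1+\Gamma/\kappa$, because $\dot r>0$ at $1$ and $\dot r<0$ at $\bar r$. In this phase $\dot e/e\ge L+\gamma/\bar r$ and $x\ge\gamma e/\bar r$. So by age $A>\ell$, the state $x$ has been multiplied by at least

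$$
\bar r^{-1}\exp\big(-\alpha\ell+(L+\gamma/\bar r)(A-\ell)\big).
$$

The corresponding factor of $G$ is $\exp(-\alpha\ell+(L+\gamma)(A-\ell))$. Multiplying over the gaps between successes proves (b) with $\epsilon_\kappa=\gamma(1-1/\bar r)+(\ln\bar r)/\ell$. ∎

*Part 1.* For $0<s<T_k$ we have $A(t_k+s)\le TN_k+s$. The number $\xi(j)$ is the fraction of $s\in[0,T]$ with $jT+s>\ell$, and this condition is monotone in $s$. Hence the time in $(t_k,t_{k+1})$ with $A>\ell$ is at most $T_k\xi(N_k)$. Equality holds for the periodic schedule.

For $k\ge\bar n$, the variable $\xi(N_k)$ depends only on the last $\bar n$ outcomes. Write $\ell/T=j+\vartheta$ with $j$ an integer and $0\le\vartheta<1$. Then

$$
\mathbb E\,\xi(N_k)=(1-\vartheta)S(j)+\vartheta S(j+1)=S(\ell/T).
$$

The covariances of these variables decay geometrically, and $\sum_{t_k\le t}T_k^2\le T(t+T)$. So the sum $\Sigma(t)=\sum_{t_k\le t}T_k\big(\xi(N_k)-S(\ell/T)\big)$ satisfies $\mathbb E\Sigma(t)^2\le C(1+t)$.

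Chebyshev's inequality and the Borel–Cantelli lemma give $\Sigma(i^2)/i^2\to0$ almost surely. Between $i^2$ and $(i+1)^2$ the sum changes by at most $2i+1+T$, so $\Sigma(t)/t\to0$. Therefore

$$
\limsup_{t\to\infty}t^{-1}\ln G(0,t)\le\Gamma S(\ell/T)-\alpha\quad\text{almost surely.}\tag{10}
$$

For the periodic schedule the limit exists and equality holds. Apply (10) to $G'$, use Lemma A.1(a), and let $\gamma'\downarrow\gamma$ along a sequence.

*Part 2.* By Lemma A.1(a) and Minkowski's inequality, $\mathbf E_q$ holds once

$$
\mathbb E\,G'(s,t)^q\le C\mathrm e^{-\eta(t-s)}\qquad(s\le t)\tag{11}
$$

for some $\gamma'>\gamma$ and $\eta>0$.

For a general $T$-schedule, cut $(s,t]$ into cells of length $\ell/2$. If $A>\ell$ somewhere in a cell other than the first, the preceding cell contains no success. A full cell contains at least $\ell/(2T)-1$ transmissions, and each fails with conditional probability at most $\|Q\|<1$. Thus

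$$
\mathbb E\,G(s,t)^q\le C\Big[\mathrm e^{-q\alpha\ell/2}\Big(1+\|Q\|^{\ell/(2T)-1}(\mathrm e^{q\Gamma\ell/2}-1)\Big)\Big]^{2(t-s)/\ell}.\tag{12}
$$

Condition (5) says that the bracket is below $1$. This persists for $\gamma'$ near $\gamma$, which gives (11).

For the periodic schedule, $G(kT,(k+1)T)^q$ is the entry of $D$ at $(s_k,\min\{N_k,\bar n\})$. The matrix $\hat P$ is irreducible, because $P$ is irreducible and $0<\theta_i<1$. So $\hat PD$ has a positive Perron eigenvector, and

$$
C^{-1}r_q(T)^{(t-s)/T}\le\mathbb E\,G(s,t)^q\le C\,r_q(T)^{(t-s)/T}.\tag{13}
$$

Since $\ell'<\ell$, the same $\bar n$ serves for $G'$, and the entries of $D$ are continuous in the gain. Hence $r_q(T)<1$ implies (11).

It remains to locate the root. We have $\ln G(0,kT)=-\alpha kT+\Gamma\sum_i(n_iT-\ell)_+$, where the $n_i$ are the lengths, in periods, of the pieces into which successes cut $[0,kT]$. Their law does not depend on $T$, and the expression is convex in $T$. By Hölder's inequality,

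$$
\ln r_q(T)=\lim_k k^{-1}\ln\mathbb E\,G(0,kT)^q
$$

is convex as well. It is negative for all small $T$ by (12). By Jensen's inequality it is at least $qT(\Gamma S(\ell/T)-\alpha)$, which is positive for $T>\tau_{\mathrm P}$. So it has exactly one positive zero $\tau_{\mathrm E,q}\le\tau_{\mathrm P}$, and it changes sign there.

*Part 3.* Combine Lemma A.1(b) with the equality case of (10), or with the lower bound in (13), and take $\kappa$ large. ∎

### Proof of Corollary III.7

Positivity follows from Lemma III.4 and Theorem III.6. Since $\mu>0$, we have $\ln S(r)\sim r\ln\rho(Q)$ as $r\to\infty$. For fixed $\gamma$, formula (4) therefore gives

$$
\tau_{\mathrm P}\sim\frac1L\ln\Big(1+\frac L\gamma\Big)\frac{\ln(1/\rho(Q))}{\ln(1/\alpha)}\qquad(\alpha\to0).
$$

System (6) with $\alpha=K_2$ and $\gamma=\gamma_0$ is Exp-ISS with the prescribed constants, which gives the upper bound. For the lower bound, apply Lemma III.4 with $h=b/K_2$ and $\alpha=K_2/b^2$. The resulting gain $\gamma_0\mathrm e^{1/b}/(1-K_1\mathrm e^{1/b-b})$ does not depend on $K_2$ and tends to $\gamma_0$ as $b\to\infty$. Let $K_2\to0$ and then $b\to\infty$. ∎

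### Proof of Theorem III.8, Part 1, and Remark III.10

Young's inequality gives $\frac d{dt}(V+W^q)\le C(W^q+M_w^q)$, so solutions exist for all time.

Choose $T<T''<T'<\tau_q$ and form (8) with $T'$. The set on which $F_{T'}$ is finite has a finite supremum $\bar\psi$, and $F_{T''}$ is finite and continuous on $[0,\bar\psi]$. The $\psi_n$ increase to a limit $\psi\le\bar\psi$, which satisfies

$$
\psi(\omega)\ge\sum_\lambda\Pr(\lambda|\omega)\,\lambda^qF_{T''}\big(\psi(\omega\lambda)\big).\tag{14}
$$

Let $\nu_2=T''/T>1$. On $(t_k,t_{k+1}]$ set

$$
\phi(t)=F_{\nu_2(t_{k+1}-t)}\big(\psi(\lambda_1\cdots\lambda_k)\big).
$$

Then $0\le\phi\le F_{T''}(\bar\psi)$ and $\dot\phi=-\nu_2R(\phi)$. Write $\tilde H=H+L_3|w|$. By (7) and homogeneity,

$$
q\phi W^{q-1}(LW+\tilde H)\le(R(\phi)-\gamma^q)W^q+\tilde H^q .
$$

Since $R\ge\gamma^q$, it follows that $\frac d{dt}(\phi W^q)\le-\nu_2\gamma^qW^q+\tilde H^q$.

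Fix $\nu_1\in(1,\nu_2)$, so that $\tilde H^q\le\nu_1H^q+C|w|^q$. For some $\eta>0$, the function $U=\nu_1V+\phi W^q$ satisfies

$$
\dot U\le-\nu_1c_3|x|^q-(\nu_2-\nu_1)\gamma^qW^q+CM_w^q\le-\eta U+CM_w^q .
$$

The trajectory up to $t_{k+1}$ is determined by $\omega=\lambda_1\cdots\lambda_k$. Also $\phi(t_{k+1})=\psi(\omega)$ and $\phi(t_{k+1}^+)\le F_{T''}(\psi(\omega\lambda_{k+1}))$. Hence (14) gives

$$
\mathbb E\big[U(t_{k+1}^+)\mid\lambda_1,\dots,\lambda_k\big]\le U(t_{k+1}).
$$

Therefore $\mathbb EU(t)\le\mathrm e^{-\eta t}U(0^+)+CM_w^q$, which proves $\mathbf E_q$. For $w=0$, the process $\mathrm e^{\eta t}U(t^+)$ is a nonnegative supermartingale. It is almost surely bounded, which proves $\mathbf P$.

In the setting of Remark III.10, the same computation shows that $U(t^+)$ is a nonnegative supermartingale and that $\mathbb E\int_0^\infty(\varrho(x)+W^q)\,dt<\infty$. So almost surely $U$ converges and $x$ is bounded. A positive limit would eventually keep $\varrho(x)+W^q$ away from zero. The limit is therefore zero. ∎

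### Proof of Theorem III.8, Part 2

We first find a causal input that extracts a positive mean payoff from the error dynamics. We then build a system that reads the outcomes from its own error and applies this input repeatedly at a small scale. *Slot $j$* is the interval $(jT,(j+1)T)$.

*Step 1: an input with positive mean payoff.* Consider

$$
\dot\zeta=L\zeta+h,\qquad\zeta(0)=0,\qquad\zeta(jT^+)=\lambda_j\zeta(jT),\tag{15}
$$

with payoff $\int(\gamma^q\zeta^q-h^q)\,dt$. In slot $j$ the input $h\ge0$ may depend on $\lambda_1,\dots,\lambda_j$.

Suppose that $F_s(\phi_0)<\infty$. On a jump-free interval of length $s$, let $\phi$ solve $\dot\phi=-R(\phi)$ with final value $\phi_0$. Apply $h=\phi^{1/(q-1)}\zeta$, or $h=0$ if $q=1$. This attains the supremum in (7), so $\frac d{dt}(\phi\zeta^q)=h^q-\gamma^q\zeta^q$ and

$$
\text{payoff}+\phi_0\,\zeta_{\rm end}^q=F_s(\phi_0)\,\zeta_{\rm start}^q .\tag{16}
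$$

Prolonging the interval with $h=0$ can only increase the left side.

Fix $T'\in(\tau_q,T)$, put $\Delta=T-T'$, and form (8) with $T'$. Let $n$ be minimal such that $F_{T'}(\psi_n(\omega))=\infty$ for some word $\omega$, and let $m$ be the length of $\omega$. By minimality, $\psi_n(\omega)$ is finite.

Applying (16) with $s=T'$ in each slot gives the following, by induction on $j\le n$. If the history just before a transmission is $\omega'$ and the state is $\zeta$, the next $j$ slots can be played with conditional mean payoff at least $\psi_j(\omega')\zeta^q$.

Set $h=0$ before slot $m$, and for all time unless $\lambda_1\cdots\lambda_m=\omega$. If $\omega$ occurs, begin slot $m$ with $h=1/\Delta$ for a time $\Delta$. This costs at most $\Delta^{1-q}$ and leaves $\zeta\ge1$. Continue as follows.

- If $q>1$, the flow from $\psi_n(\omega)$ blows up by time $T'$. Choose $s<T'$ with $\Delta^{1-q}<F_s(\psi_n(\omega))<\infty$ and use (16).
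- If $q=1$, use $h=0$. Identity (16) then holds with $s=T'$ for the flow of $\dot\phi=\gamma+L\phi$ from $\psi_n(\omega)$, whose value exceeds $1=\Delta^{1-q}$.

Play the remaining $n$ slots as in the induction. The mean payoff over $B=m+n+1$ slots is positive.

The input consists of finitely many bounded functions $h_{\omega'}$, one on slot $j$ for each word $\omega'$ of length $j<B$. The payoff is continuous in $\gamma$ and in these functions with respect to the $\mathcal L_q$ norm. We may therefore take each $h_{\omega'}$ smooth, nonnegative and compactly supported in its open slot, and replace $\gamma$ by some $\tilde\gamma\in(0,\gamma)$, while keeping a positive mean. Choose $d\in(0,T/2)$ so that every $h_{\omega'}$ vanishes during the first $d$ time units of its slot.

Let $\dot y_\kappa=\kappa(h-y_\kappa)$ with $y_\kappa(0)=0$, and let $\zeta_\kappa$ solve (15) with input $y_\kappa$. Then $0\le\zeta_\kappa\le M$ on $[0,BT]$ for some $M$ independent of $\kappa$, and $\zeta_\kappa\to\zeta$ uniformly as $\kappa\to\infty$. For all large $\kappa$,

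$$
Y_\kappa:=\int_0^{BT}(\tilde\gamma^q\zeta_\kappa^q-h^q)\,dt\quad\text{satisfies}\quad\mathbb EY_\kappa>0 .\tag{17}
$$

*Step 2: the system.* Let $\varsigma\in(0,1)$ be less than a quarter of every gap between elements of $\Lambda$. Let $\varphi\ge0$ be smooth, equal to $1$ on $[-\varsigma,\varsigma]$ and zero outside $[-2\varsigma,2\varsigma]$. For $z\in\mathbb R^{B-1}$ and $t$ in slot $j<B$ put

$$
\hat h(t,z)=\sum_{\omega'\text{ of length }j}h_{\omega'}(t)\prod_{i=1}^j\varphi(z_i-\omega'_i),
$$

and extend $\hat h$ with period $BT$.

Choose smooth nonnegative pulses $\chi$ and $\chi_j$, $1\le j<B$, each with integral $1$ per period. The pulse $\chi$ has period $T$ and is supported in the second halves of the slots. The pulse $\chi_j$ has period $BT$ and is supported in $(jT,jT+d)$ modulo $BT$. With $\bar\lambda=1+\max\Lambda$, $0<\delta<1$ and $\epsilon=\delta^{q+1}$, define

$$
\begin{aligned}
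\dot v&=-\epsilon v+\frac{\delta^q}{q}\,v\Big[\tilde\gamma^q\min\Big\{\frac{|e_1|}{\delta|v|},M\Big\}^q-\hat h(t,z/v)^q\Big],\\
\dot y&=\kappa\big(\delta v\,\hat h(t,z/v)-y\big),\\
\dot z_j&=-\epsilon z_j+\kappa\chi_j(t)\big(\min\{|b|,\bar\lambda|v|\}-z_j\big),\\
\dot e_1&=Le_1+y,\\
\dot b&=\kappa\chi(t)(v-b).
\end{aligned}\tag{18}
$$

At time $t_k$, both $e_1$ and $b$ are multiplied by $\lambda_k$. The variable $b$ probes the channel, $z$ records the outcomes, and $v$ accumulates the payoff.

Terms with a factor $v$ are set to zero at $v=0$. Each term containing a quotient has the form $v\Psi(t,\cdot/v)$, where $\Psi$ is Lipschitz and is constant outside a bounded set of the variables on which it depends, uniformly in $t$. So (18) is globally Lipschitz in the state.

For a scale $\sigma>0$, put $x=(y,\sigma v,\sigma z)$ and $e=\big(e_1,\ \sigma b/(\kappa\max\chi)\big)$. Then $\frac d{dt}|e_1|\le L|e_1|+|y|$ and $\frac d{dt}|e_2|\le\sigma|v|$. Assumption III.1 thus holds with $W=|e|$ and $H=|x|$.

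By convexity, an equation $\dot r=k(r_0-r)$ with $k\ge0$ implies $\frac d{dt}|r|^q\le k(|r_0|^q-|r|^q)$. Hence, for arbitrary inputs $e$,

$$
\begin{aligned}
\tfrac d{dt}|v|^q&\le-q\epsilon|v|^q+\tilde\gamma^q|e_1|^q-|\delta v\hat h|^q,\\
\kappa^{-1}\tfrac d{dt}|y|^q&\le|\delta v\hat h|^q-|y|^q,\\
\tfrac d{dt}|z_j|^q&\le-q\epsilon|z_j|^q+\kappa\chi_j\bar\lambda^q|v|^q .
\end{aligned}
$$

Let $V_0=|v|^q+\kappa^{-1}|y|^q+\nu\sum_j|z_j|^q$. Taking first $\nu>0$ and then $\sigma$ small gives $\dot V_0\le\tilde\gamma^qW^q-H^q$. So $V=(\gamma/\tilde\gamma)^qV_0$ satisfies Assumption III.3 with $c_3=(\gamma/\tilde\gamma)^q-1$. This works for any $\kappa$ and $\delta$, and the choices of $\nu$ and $\sigma$ do not affect (18).

*Step 3: divergence.* Start with any $v(0)>0$ and all other variables zero. All variables remain nonnegative, and $v>0$. Also $|\dot v/v|\le C\delta^q$, with $C$ independent of $\kappa$ and $\delta$. So $v$ changes by a factor $1+O(\delta^q)$ over any $B$ slots. Below, $o(1)$ denotes quantities that tend to zero as $\kappa\to\infty$ and $\delta\to0$, uniformly in time and in the outcomes.

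The ratio $\beta_k=b(t_k)/v(t_k)$, taken before the jump, starts at zero and satisfies

$$
\beta_{k+1}=(1+O(\delta^q))\big(\mathrm e^{-\kappa}\lambda_k\beta_k+1-\mathrm e^{-\kappa}\big).
$$

For large $\kappa$ and small $\delta$, induction gives $\beta_k\le2$, and hence $\beta_k=1+o(1)$ for $k\ge1$. In the first half of slot $k\ge1$, the variable $b$ is constant and $b/v=\lambda_k+o(1)<\bar\lambda$.

Now consider $z_j/v$ at the end of a pulse of $\chi_j$ in slot $k\equiv j\pmod B$. It equals $(1+o(1))\mathrm e^{-\kappa}$ times its value one period earlier (zero for the first pulse), plus $\lambda_k+o(1)$. By the same induction it is bounded, and so it equals $\lambda_k+o(1)$. This remains true until the next pulse of $\chi_j$.

Fix $\kappa$ so large that (17) holds and these errors are below $\varsigma$ for all small $\delta$. In each block $[iBT,(i+1)BT]$, the signal $\hat h(t,z/v)$ is then exactly the input $h$ of Step 1 for the outcomes $\lambda_{iB+1},\dots,\lambda_{iB+B-1}$.

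Let $v_{\min}$ be the minimum of $v$ on the block. The equations for $y$ and $e_1$ are linear and positive, and their values at the start of the block are nonnegative. Measuring time from the start of the block, we obtain $y\ge\delta v_{\min}y_\kappa$ and $e_1\ge\delta v_{\min}\zeta_\kappa$. Since $\zeta_\kappa\le M$, the first equation of (18) yields

$$
\ln v((i+1)BT)-\ln v(iBT)\ge\frac{\delta^q}{q}\big(Y_\kappa^{(i)}-C\delta\big),
$$

where $Y_\kappa^{(i)}$ is (17) evaluated on the outcomes of block $i$.

The matrix $P^B$ is irreducible, so the averages of the $Y_\kappa^{(i)}$ converge almost surely to $\mathbb EY_\kappa$. Choose $\delta$ small enough that also $C\delta<\mathbb EY_\kappa$. Then $|x(t)|\ge\sigma v(t)$ diverges exponentially almost surely. ∎

### Proof of Proposition III.9

*Part 1.* Each sum $\sum_\lambda\Pr(\lambda|\omega)\lambda^q$ is an average of the row sums of $Q_q$, so $\bar m\le\|Q_q\|$. If $T<\mathcal T_q(\bar m)$, there is a finite $\phi$ with $F_T(\bar m\phi)\le\phi$. Induction in (8) gives $\psi_n\le\bar m\phi$, so $T$ is admissible.

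For the upper bound, let $0<T''<\tau_q$ and take $\psi$ as in (14). Let $m<1$ be the maximum of $s/F_{T''}(s)$ on $[0,\bar\psi]$, attained at $s_0$. Then

$$
T''=\int_{s_0}^{F_{T''}(s_0)}\frac{ds}{R(s)}\le\mathcal T_q(m).
$$

The function $\Phi=F_{T''}\circ\psi$ lies between two positive constants. By (14),

$$
\sum_\lambda\Pr(\lambda|\omega)\lambda^q\,\Phi(\omega\lambda)\le m\,\Phi(\omega).
$$

Iterating gives $\mu Q_q^n\mathbf 1=\mathbb E\prod_{k=1}^n\lambda_k^q\le Cm^n$. As $\mu>0$, it follows that $\rho(Q_q)\le m$. Hence $T''\le\mathcal T_q(\rho(Q_q))$.

*Part 2.* For positive row vectors, write $b\preceq b'$ if $b_i'/b_i$ is nondecreasing in $i$. This is the likelihood ratio order. By the Cauchy–Binet formula, multiplication by $P$ preserves it (see [16]). Thus $b\preceq b'$ implies

$$
bP(I-\Theta)\preceq bQ\preceq b'Q\qquad\text{and}\qquad\frac{bQ\mathbf 1}{b\mathbf 1}\le\frac{b'Q\mathbf 1}{b'\mathbf 1}.
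$$

The unnormalized posterior of the chain after a word is obtained from $\mu$ by multiplying by $Q$ for each loss and by $P(I-\Theta)$ for each success. By induction, it is $\preceq\mu Q^n$ for words of length $n$. So $\Pr(1|\omega)\le S(n+1)/S(n)$ for such words.

Also $\mu=\mu P\preceq\mu Q$, and therefore $\mu Q^n\preceq\mu Q^{n+1}$. The ratios $S(n+1)/S(n)$ are thus nondecreasing. Their limit is $\rho(Q)$, because $S(n)^{1/n}\to\rho(Q)$. Hence $\bar m=\rho(Q)$, and Part 1 applies.

*Part 3.* Let $[\omega]_n$ be the last $n$ letters of $\omega$, or $\omega$ itself if it is shorter. Put

$$
d_n=\sup_\omega\big|\ln\Pr(1|\omega)-\ln\Pr(1|[\omega]_n)\big|,\qquad s=\frac{d_n}{q(L+\gamma)} .
$$

Taking $h=\gamma$ in (7) gives $R(\phi)\ge q(L+\gamma)\phi$. So $\mathrm e^{d_n}F_{T-s}\le F_T$ for $T>s$. By induction, the iterates of either recursion at $T-s$ are at most those of the other at $T$. Hence $|\tau_q^{(n)}-\tau_q|\le s$.

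Choose $k$ with $P^k>0$. Every product of $k$ factors from $\{Q,P(I-\Theta)\}$ is then a positive matrix, and there are finitely many such products. By Birkhoff's theorem [17], a positive matrix maps the positive cone into a set of finite diameter in Hilbert's projective metric, and contracts that metric by a factor less than $1$. The individual factors do not expand it.

The posteriors after $\omega$ and after $[\omega]_n$ are therefore within projective distance $C\vartheta^n$ for some $\vartheta<1$ and all $n\ge k$, uniformly in $\omega$. This distance bounds the logarithms of the ratios of their entries. Thus $d_n\le C\vartheta^n$. ∎

### Proof of Theorem IV.2

Lemma A.1 holds for every sequence of outcomes, and hence under any policy. If the policy is safe, apply Lemma A.1(b) and let $\kappa\to\infty$ along a sequence. This gives

$$
\limsup_k k^{-1}\sum_{i<k}\xi(N_i)\le\alpha/\Gamma\quad\text{almost surely.}
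$$

Let $X$ be a limit point of the expected empirical distributions of $(s_i,\min\{N_{i-1},\bar n\},a_i,p_i)$. It satisfies the balance equations, since the first $k$ steps violate them by at most $1/k$. It satisfies (9) by the reverse Fatou lemma. Its objective value is at most the cost of the policy, so that cost is at least $c^*$.

Conversely, let $X$ be feasible with (9) strict. At the state $(s,j)$, choose $(a,p)$ with probability proportional to $X(s,j,a,p)$, and arbitrarily where these all vanish. The marginal of $X$ is invariant for the resulting chain on pairs $(s,j)$.

From every state, a success leads to some state $(s,0)$. These states communicate through runs of successes, by the irreducibility hypothesis. So the chain has a single recurrent class. By the ergodic theorem, the cost is $\sum Xc$, and the averages of $\xi(N_i)$ converge almost surely to $\sum X\xi<\alpha/\Gamma$.

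Since $|\xi'-\xi|\le(\ell-\ell')/T$, the strict inequality persists for $\gamma'$ near $\gamma$. Lemma A.1(a) then shows that the policy is safe. Finally, mixing an optimal point with a strictly feasible one gives strictly feasible points whose cost is arbitrarily close to $c^*$. ∎

## References

[1] B. Hu, Y. Wang, P. Orlik, T. Koike-Akino and J. Guo, "Co-design of safe and efficient networked control systems in factory automation with state-dependent wireless fading channels," arXiv:1708.06468, 2017.

[2] B. Hu and T. A. Tamba, "Co-design of optimal transmission power and controller for networked control systems under state-dependent Markovian channels," arXiv:2011.13980. Journal version: *IEEE Trans. Autom. Control*, pp. 5669–5676, 2022.

[3] D. Nešić and A. R. Teel, "Input-output stability properties of networked control systems," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] D. Carnevale, A. R. Teel and D. Nešić, "A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

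[5] J. P. Hespanha and A. R. Teel, "Stochastic impulsive systems driven by renewal processes," in *Proc. MTNS*, 2006.

[6] M. Tabbara and D. Nešić, "Input-output stability of networked control systems with stochastic protocols and channels," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[7] A. I. Maass et al., "Transmit power policies for stochastic stabilisation of multi-link wireless networked control systems," arXiv:2212.05471.

[8] W. Ren, W. Wang, Z.-R. Pan, X.-M. Sun, A. R. Teel and D. Nešić, "Emulation-based stabilization for networked control systems with stochastic channels," arXiv:2401.11677.

[9] D. Antunes, J. P. Hespanha and C. Silvestre, "Volterra integral approach to impulsive renewal systems: Application to networked control," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[10] W. Liu, D. E. Quevedo, Y. Li, K. H. Johansson and B. Vucetic, "Remote state estimation with smart sensors over Markov fading channels," *IEEE Trans. Autom. Control*, vol. 67, 2022.

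[11] L. Grüne, "Input-to-state dynamical stability and its Lyapunov function characterization," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[12] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[13] A. Cetinkaya, H. Ishii and T. Hayakawa, "Networked control under random and malicious packet losses," arXiv:1606.05245.

[14] J. S. Shamma, "The necessity of the small-gain theorem for time-varying and nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[15] J. L. Kelly, "A new interpretation of information rate," *Bell Syst. Tech. J.*, vol. 35, 1956.

[16] S. Karlin, *Total Positivity*. Stanford University Press, 1968.

[17] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[18] E. Altman, *Constrained Markov Decision Processes*. CRC Press, 1999.
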